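# Consistency and lower bounds for the wavelet estimator in nonparametric regression with errors that are negatively dependent off a graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

He and Chen showed that, under $m$-extended negatively dependent ($m$-END) errors, the wavelet regression estimator is consistent in $p$th mean and completely, with rate nearly $n^{-1/3}$. We determine how far their dependence assumption can be relaxed. Suppose that END is required only on index sets containing no edge of a graph $G$. If $G$ is given by a set of lags, then the two consistency theorems remain true at interior points, with the same moment and design conditions, if and only if $G$ has finite clique number. The rate does not carry over. For clique number at most $r$, a regression function in $H^{3/2}$, and errors dominated by a variable with a moment of order $p\ge 2+3/r$, we obtain complete consistency at the rate $n^{-\beta}$ for every
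$$\beta<\min\Big\{\frac1{r+2},\ \frac{p-1}{pr+p-1}\Big\}.$$
If $r\le2$ or $p\le r+1$, then no estimator improves this exponent in the worst case over such graphs. In particular, a stationary Gaussian sequence with a triangle-free dependence graph lowers the best exponent from $1/3$ to $1/4$.

**MSC:** 62G05; 62G20; 60E15; 05C55

**Keywords:** Complete consistency; Lower bound; Wavelet estimator; Extended negative dependence; Clique number

## 1 Introduction

We study the fixed design regression model
$$Y_{ni}=g(t_{ni})+\varepsilon_{ni},\qquad 1\le i\le n,\ n\ge1,\tag{1}$$
with an unknown function $g$ on $[0,1]$ and zero mean errors. Let $A_{n1},\dots,A_{nn}$ be consecutive intervals that partition $[0,1]$, with $t_{ni}\in A_{ni}$. Given a scaling function $\phi$ and a level $k=k(n)$, put
$$E_0(x,y)=\sum_{j\in\mathbb Z}\phi(x-j)\phi(y-j),\qquad E_k(t,s)=2^kE_0(2^kt,2^ks).$$
The wavelet estimator of Antoniadis et al. [1] is
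$$g_n(t)=\sum_{i=1}^nw_{ni}Y_{ni},\qquad w_{ni}=\int_{A_{ni}}E_k(t,s)\,ds.\tag{2}$$

Its consistency has been proved under increasingly weak assumptions on the errors. Li et al. [2] treated associated samples; Ding et al. [3] treated extended negatively dependent (END) errors; Ding and Chen [4] treated widely orthant dependent errors; and He and Chen [5] treated $m$-END errors. The last paper gives $p$th mean consistency for all $p>1$, complete consistency under a moment of order $1+1/\alpha$ when $2^k/n=O(n^{-\alpha})$, and a rate of nearly $n^{-1/3}$ under a fifth moment. The $m$-END condition leaves the lags $1,\dots,m-1$ unrestricted. We ask which other sets of lags can be left unrestricted, and at what cost.

The following notion is due to Liu [6].

**Definition 1.1** A finite family $\{X_i,i\in I\}$ is END with constant $M\ge1$ if, for all real $x_i$,
$$P(X_i>x_i,\ i\in I)\le M\prod_{i\in I}P(X_i>x_i),\qquad P(X_i\le x_i,\ i\in I)\le M\prod_{i\in I}P(X_i\le x_i).$$

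A set of vertices of a graph $G$ is *stable* if no two of them are adjacent, and is a *clique* if every two are adjacent. The clique number $\omega(G)$ is the supremum of the sizes of cliques.

**Definition 1.2** A family indexed by finitely many vertices of $G$ is $G$-END with constant $M$ if its restriction to every stable set is END with constant $M$. For a graph $G$ on $\mathbb N$, an array is $G$-END if all its rows are $G$-END with a common constant.

For $D\subset\mathbb N$, the *lag graph* $G_D$ joins $i$ and $j$ when $|i-j|\in D$. The choice $D=\{1,\dots,m-1\}$ gives the $m$-END condition of Wang et al. [7].

**Definition 1.3** The array $\{\varepsilon_{ni}\}$ is stochastically dominated by $\varepsilon$ if $\sup_{n,i}P(|\varepsilon_{ni}|>x)\le CP(|\varepsilon|>x)$ for some $C$ and all $x\ge0$.

Inequalities for $m$-END variables are proved by splitting the indices into $m$ stable sets. Janson [8] developed this method for general dependency graphs, with bounds in terms of the fractional chromatic number; see also Pelekis and Ramon [9]. The clique number has appeared in second moment bounds. Suppose that among any $r+1$ of $N$ unit vectors some two are orthogonal. Then their sum has norm $O(N^{r/(r+1)})$, by Konyagin [10] for $r=2$ and by Alon and Kahale [11] in general. Alon [12] proved that this is sharp for $r=2$. These bounds rely on orthogonality and do not give the tail estimates needed for complete convergence.

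We show that, for lag graphs, finite clique number is exactly what the two consistency theorems of [5] require. No finite colouring is needed. We then find the optimal rate exponent for graphs with $\omega(G)\le r$ and errors with $p\ge2+3/r$ moments, provided that $r\le2$ or $p\le r+1$. The main new tool is a Bernstein-type inequality that extends the order $N^{r/(r+1)}$ to all moments of bounded $G$-END sums. The lower bounds use Kopparty's triangle-free graphs, as described in [13], and the Ramsey graphs of Bradač [14].

Throughout, $C$ and $c$ are positive constants that may change from line to line. We write $x^\pm=\max\{\pm x,0\}$ and $\|X\|_q=(E|X|^q)^{1/q}$, and $I(\cdot)$ is an indicator. The statement "$Z_n=o(n^{-\beta})$ completely" means that $\sum_nP(|Z_n|>\epsilon n^{-\beta})<\infty$ for every $\epsilon>0$. The *equispaced design* has $t_{ni}=i/n$, and its $A_{ni}$ has endpoints $(i-1)/n$ and $i/n$.

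Section 2 contains the results, Sect. 3 the lemmas, and Sect. 4 the proofs of the theorems.

## 2 Main results

We work with the following conditions.

- (H₁) $g$ is Lipschitz of some order $\gamma\in(0,1]$.
- (H₁)′ $g$ is the restriction of a continuous function in the Sobolev space $H^{3/2}(\mathbb R)$.
- (H₂) $\phi$ is real and continuously differentiable, $|\phi(x)|+|\phi'(x)|\le C_l(1+|x|)^{-l}$ for every $l$, and $\int E_0(x,y)\,dy=1$ for every $x$.
- (H₃) $\max_i|A_{ni}|=O(1/n)$.

*Remark 2.1* The identity in (H₂) holds for the scaling function of any regular multiresolution analysis [15]. By Sobolev embedding, (H₁)′ implies (H₁) for every $\gamma<1$. We consider only $t\in(0,1)$. Indeed, $\int_0^1\{E_k(0,s)+E_k(1,s)\}\,ds\to1$, so (2) is inconsistent at one of the endpoints even for $g\equiv1$ without noise.

The first theorem identifies the limit of the consistency theorems.

**Theorem 2.1** *Suppose (H₂) holds, and fix $t\in(0,1)$, $p>1$ and $0<\alpha<1$. Consider the following statements about a graph $G$ on $\mathbb N$.*

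*(a) $\omega(G)<\infty$.*

*(b) $g_n(t)\to g(t)$ in $L_p$ whenever (H₁) and (H₃) hold, $2^k\to\infty$, $2^k/n\to0$, and the errors form a zero mean $G$-END array with $\sup_{n,i}E|\varepsilon_{ni}|^p<\infty$.*

*(c) $g_n(t)\to g(t)$ completely whenever (H₁) and (H₃) hold, $2^k\to\infty$, $2^k/n=O(n^{-\alpha})$, and the errors form a zero mean $G$-END array stochastically dominated by some $\varepsilon$ with $E|\varepsilon|^{1+1/\alpha}<\infty$.*

*Then (a) implies (b) and (c). If $G$ is a lag graph, the three statements are equivalent.*

*Remark 2.2* Statements (b) and (c) have the moment and design conditions of Theorems 2.1 and 2.2 of [5]. For example, let $D$ be the set of cubes. Since $a^3+b^3=c^3$ has no solution in positive integers, $\omega(G_D)=2$, and both statements hold. Every stable set of $G_D$ has density zero by the Furstenberg–Sárközy theorem [16], so no splitting into finitely many stable sets exists.

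The counterexamples for $\omega(G_D)=\infty$ have $g=0$ and identically distributed symmetric errors that are independent on stable sets. The one for (c) uses the equispaced design. The one for (b) uses an irregular design permitted by (H₃).

Next we give rates. For an integer $r\ge1$ and $p>1$, put
$$\kappa=\min\Big\{\frac1{r+1},\frac{p-1}{pr}\Big\},\qquad \beta^*=\frac{\kappa}{1+\kappa}=\min\Big\{\frac1{r+2},\frac{p-1}{pr+p-1}\Big\}.$$

**Theorem 2.2** *Suppose (H₁)–(H₃) hold, $2^k\to\infty$, and $2^k/n=O(n^{-\alpha})$ with $0<\alpha<1$. Let $\omega(G)\le r$, and let the errors form a zero mean $G$-END array stochastically dominated by $\varepsilon$, where $E|\varepsilon|^p<\infty$. If $0\le\beta<\alpha\kappa$ and $p\ge(1+\alpha)/(\alpha-\beta)$, then for every $t\in(0,1)$,*
$$Eg_n(t)-g(t)=O(2^{-k\gamma}),\qquad g_n(t)-Eg_n(t)=o(n^{-\beta})\quad\text{completely}.$$

**Corollary 2.1** *Suppose (H₁)′, (H₂) and (H₃) hold. Let $G$ and the errors be as in Theorem 2.2, with $p\ge2+3/r$, and let $2^k\asymp n^{\beta^*}$. Then for every $0\le\beta<\beta^*$ and $t\in(0,1)$,*
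$$g_n(t)-g(t)=o(n^{-\beta})\quad\text{completely}.$$

*Remark 2.3* By splitting the sum, both results also hold if $\mathbb N$ is a finite union of sets that each induce clique number at most $r$. For $m$-END errors one can then take $r=1$, which recovers the exponent $1/3$ and the fifth moment of [5].

Colouring is wasteful for $r\ge2$. A graph on $N$ vertices with $\omega\le r$ can have fractional chromatic number $N^{1-1/r-o(1)}$. The method of [8] therefore yields only the exponent $1/(2r+1)$ for bounded errors, whereas Corollary 2.1 yields $1/(r+2)$.

The last two theorems are lower bounds for arbitrary estimators $\hat g_n=\hat g_n(Y_{n1},\dots,Y_{nn})$ of $g(t)$. In both, the unfavourable function $g$ does not vary with $n$.

**Theorem 2.3** *Let $r\in\{1,2\}$. There are a lag graph $G_D$ with $\omega(G_D)=r$ and a stationary Gaussian sequence of $N(0,1)$ variables $\varepsilon_i$, independent on every stable set, with the following property. For the equispaced design with $\varepsilon_{ni}=\varepsilon_i$, any $t\in(0,1)$ and any estimators $\hat g_n$, some Lipschitz function $g\in H^{3/2}$ satisfies*
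$$\sum_nP\big(|\hat g_n-g(t)|>Cn^{-1/(r+2)}\big)=\infty\quad\text{for every }C>0.$$

**Theorem 2.4** *Let $r\ge2$, $p>1$ and $t\in(0,1)$, and take the equispaced design. There are a graph $G$ on $\mathbb N$ with $\omega(G)\le r$ and a variable $\varepsilon$ with $E|\varepsilon|^p<\infty$ with the following property. For any estimators $\hat g_n$, there are a Lipschitz function $g\in H^{3/2}$ and a zero mean $G$-END array, with constant $M=e$ and stochastically dominated by $\varepsilon$, such that*
$$\sum_nP\big(|\hat g_n-g(t)|>n^{-\beta}\big)=\infty\quad\text{for every }\beta>\frac{p-1}{pr+p-1}.$$

*Remark 2.4* Hence no estimator improves the exponent $\beta^*$ of Corollary 2.1 when $r\le2$ or $p\le r+1$. Under the fifth moment condition of [5], the best worst-case exponents are as follows.

| Clique number | $1$ | $2$ | $3$ | $r\ge4$ |
|---|---|---|---|---|
| Best exponent | $1/3$ | $1/4$ | between $1/5$ and $4/19$ | $4/(5r+4)$ |

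For $r\ge3$ and $p>r+1$ our bounds do not match. The case $r=1$ of Theorem 2.3 is the classical two-point bound and is included for comparison. In Theorem 2.4 the graph is not a lag graph, and the errors are not identically distributed.

## 3 Some important lemmas

The first lemma is standard; see [6]. Its second part follows by writing each factor as an integral of indicators.

**Lemma 3.1** *Let $\{X_i\}$ be END with constant $M$, and let the functions $f_i$ be all nondecreasing or all nonincreasing. Then $\{f_i(X_i)\}$ is END with constant $M$. If also $f_i\ge0$, then $E\prod_if_i(X_i)\le M\prod_iEf_i(X_i)$.*

The next lemma is the key inequality. Its proof borrows two devices: the removal of large neighbourhoods from Wigderson's colouring algorithm [17], and the ratio recursion for the hard-core model (see Weitz [18]). We apply the recursion with activities built from the random variables themselves.

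**Lemma 3.2** *Let $\omega(G)\le r$, and let $\{X_v\}$ be $G$-END with constant $M$, with $EX_v=0$ and $|X_v|\le1$. Let $q\ge2$, $L=q+\log M$, $N\ge1$ and $u\ge N^{-1/r}$, and suppose that $EX_v^2\le Lu$ for all $v$. If $0\le a_v\le1$ and $\sum_va_v\le N$, then*
$$\Big\|\sum_va_vX_v\Big\|_q\le C_rL\,(N^ru)^{1/(r+1)},$$
*where $C_r\ge1$ depends only on $r$.*

*Proof* Put $S=\sum_va_vX_v$ and $d=(N^ru)^{1/(r+1)}$, so that $d\ge N^{(r-1)/r}\ge1$. We must show that $\|S\|_q\le C_rLd$. We use the fact that, for $A\ge1$,
$$Ee^T\le A\quad\Longrightarrow\quad\|T^+\|_q\le q+\log A.\tag{3}$$
It follows from $P(T>x+\log A)\le e^{-x}$.

Let $r=1$. Then the whole family is END and $d^2=Nu$. Lemma 3.1 and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give $Ee^{\pm S/d}\le Me^L$. By (3) we may take $C_1=4$.

Now let $r\ge2$ and assume the result for $r-1$. Put $b=d^2/N$. Then
$$b\ge1,\qquad (d^{r-1}u)^{1/r}=b,\qquad (du^{r-1})^{r+1}=(Nu^r)^r\ge1.$$
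The last relation says that $u\ge d^{-1/(r-1)}$. The neighbourhood $\Gamma(v)$ of any vertex has clique number at most $r-1$. The induction hypothesis, with $d$ in place of $N$, therefore gives
$$\Big\|\sum_{v'\in W}a'_{v'}X_{v'}\Big\|_q\le C_{r-1}Lb\tag{4}$$
whenever $W\subset\Gamma(v)$, $0\le a'_{v'}\le1$ and $\sum_Wa'_{v'}\le d$.

*Step 1: large neighbourhoods.* Call $\sum_{v\in W}a_v$ the weight of $W$. As long as the remaining neighbours of some vertex have weight greater than $d$, remove a subset of them with weight in $[d/2,d]$. Such a subset exists because every $a_v\le d$. At most $2N/d$ sets are removed. By (4), their total contribution to $\|S\|_q$ is at most $(2N/d)C_{r-1}Lb=2C_{r-1}Ld$.

Let $V$ be the set of vertices that remain, in a fixed order, and let $S_V=\sum_{v\in V}a_vX_v$. Every neighbourhood within $V$ has weight at most $d$.

*Step 2: the partition function.* For $y\in[0,\infty)^V$ and $v\in U\subset V$, define
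$$Z_U(y)=\sum_{\substack{J\subset U\\ J\text{ stable}}}\ \prod_{v'\in J}y_{v'},\qquad R_{U,v}(y)=\frac{Z_{U\setminus(\{v\}\cup\Gamma(v))}(y)}{Z_{U\setminus\{v\}}(y)}\in(0,1],$$
with $Z_\emptyset=1$. Separating the stable sets that contain $v$ gives $Z_U/Z_{U\setminus\{v\}}=1+y_vR_{U,v}$. Hence, for $W\subset U$,
$$\log\frac{Z_U(y)}{Z_{U\setminus W}(y)}=\sum_{v\in W}\log\big(1+y_vR_{U_v,v}(y)\big),\qquad U_v=U\setminus\{v'\in W:v'<v\}.\tag{5}$$
When $(U,W)$ is replaced by $(U\setminus\{v\},\Gamma(v)\cap U)$, the left side of (5) becomes $-\log R_{U,v}(y)$.

Let $z=1/(8d)$ and $y_v^0=za_v$. By the last observation, $R_{U,v}(y^0)\ge e^{-zd}=e^{-1/8}$. Consequently
$$c_{U,v}:=\frac{R_{U,v}(y^0)}{1+y^0_vR_{U,v}(y^0)}\in[1/2,1].$$
Let $V_v=\{v'\in V:v'\ge v\}$ and $\lambda_v=1/(2c_{V_v,v})\le1$. From now on take the random activities
$$y_v=za_v(1+\lambda_vX_v)\in[0,2za_v].$$
They are nondecreasing functions of the $X_v$, and $Ey_v=y_v^0$. Applying Lemma 3.1 to each stable set gives
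$$EZ_V(y)\le MZ_V(y^0).\tag{6}$$

*Step 3: linearization.* Put $\Delta=\max_{U,v}\|R_{U,v}(y)-R_{U,v}(y^0)\|_q\le1$. Writing $R=R_{U,v}(y)$ and $R^0=R_{U,v}(y^0)$, we have
$$\log\frac{1+y_vR}{1+y_v^0R^0}=\log\frac{1+y_vR}{1+y_vR^0}+\log(1+za_v\lambda_vc_{U,v}X_v).$$
The first term on the right has $L_q$ norm at most $2za_v\Delta$. The second differs from $za_v\lambda_vc_{U,v}X_v$ by at most $z^2a_v$. Thus (5) yields
$$\Big\|\log\frac{Z_U(y)}{Z_{U\setminus W}(y)}-\log\frac{Z_U(y^0)}{Z_{U\setminus W}(y^0)}-z\sum_{v\in W}a_v\lambda_vc_{U_v,v}X_v\Big\|_q\le z(2\Delta+z)\sum_{v\in W}a_v.\tag{7}$$

Apply (7) to the pair $(U\setminus\{v\},\Gamma(v)\cap U)$, and bound the linear term by (4). Since $|R-R^0|\le|\log R-\log R^0|$, we get
$$\Delta\le zC_{r-1}Lb+zd(2\Delta+z)=zC_{r-1}Lb+\frac\Delta4+\frac z8.$$
Hence $\Delta\le2zC_{r-1}Lb$.

Finally, apply (7) with $U=W=V$. By the choice of $\lambda_v$,
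$$\Big\|\log\frac{Z_V(y)}{Z_V(y^0)}-\frac z2S_V\Big\|_q\le5C_{r-1}Lz^2Nb\le C_{r-1}L.$$
With (6) and (3), this gives $\|S_V^+\|_q\le16(1+C_{r-1})Ld$. The same argument applies to $\{-X_v\}$. The lemma follows with $C_r=34C_{r-1}+32$. □

*Remark 3.1* Suppose $EX_v^2\le\sigma^2$. Taking $u=\max\{\sigma^2/L,N^{-1/r}\}$ and optimizing $q$ in Markov's inequality gives
$$P(|S|\ge x)\le e^2M\exp\Big(-c_r\min\Big\{\frac{x^{1+1/r}}{N\sigma^{2/r}},\ \frac{x}{N^{1-1/r}}\Big\}\Big).$$
For $r=1$ this is Bernstein's inequality.

Large values of the errors are handled by an inequality of Fuk–Nagaev type.

**Lemma 3.3** *Let $\omega(G)\le r$, let $\{W_v\}$ be nonnegative and $G$-END with constant $M$, and put $\mu=\sum_vEW_v$. For each integer $s\ge1$ there is $C=C(r,s,M)$ such that*
$$P\Big(\sum_vW_v>x\Big)\le\sum_vP(W_v>x/C)+C(\mu/x)^s,\qquad x>0.\tag{8}$$
*Moreover, $E(\sum_vW_v)^p\le C(r,p,M)\,(\sum_vEW_v^p+\mu^p)$ for $p\ge1$.*

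*Proof* By the Erdős–Szekeres bound [19], any $\binom{r+j-1}{r}$ vertices of $G$, and hence any $j^r$ vertices, contain a stable set of size $j$. Let $\nu$ count the vertices $v$ of a given set for which $W_v>y$. A union bound over stable sets gives
$$P(\nu\ge j^r)\le M(E\nu)^j/j!.\tag{9}$$
In particular, $\|\nu\|_{2s}\le C$ if $E\nu\le2$.

Let $\nu(y)$ be the count over all vertices. The vertices can be divided into at most $1+E\nu(y)$ groups, each with expected count at most $2$. Hence $\|\nu(y)\|_{2s}\le C(1+E\nu(y))$, and for $a>0$,
$$\Big\|\sum_v\min\{W_v,a\}\Big\|_{2s}\le\int_0^a\|\nu(y)\|_{2s}\,dy\le C(a+\mu).$$

We may assume that $0<\mu<x$. Take $a=\sqrt{\mu x}$. Markov's inequality and (9) give
$$P\Big(\sum_v\min\{W_v,a\}>\frac x2\Big)\le C(\mu/x)^s,\qquad P\big(\nu(a)\ge(2s)^r\big)\le M(\mu/a)^{2s}=M(\mu/x)^s.$$
If neither event occurs and every $W_v\le x/(2(2s)^r)$, then $\sum_vW_v\le x$. This proves (8). For the moment bound, take $s>p$ and integrate (8) against $px^{p-1}$ over $x>\mu$. □

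**Lemma 3.4** *Suppose (H₂) and (H₃) hold, $2^k\to\infty$, $2^k/n\to0$ and $t\in(0,1)$. Then:*

*(i) $\max_i|w_{ni}|\le C2^k/n$ and $\sum_i|w_{ni}|\le C$;*

*(ii) under (H₁), $Eg_n(t)-g(t)=O(2^{-k\gamma})$;*

*(iii) there is $c_0>0$, depending only on $\phi$, such that $E_k(t,s)\ge c_02^k$ for $|s-t|\le c_02^{-k}$.*

*Proof* By (H₂), $|E_0(x,y)|\le C(1+|x-y|)^{-3}$ and $|\partial_yE_0(x,y)|\le C$. The first bound gives (i).

For (ii), the kernel $E_k(t,\cdot)$ has integral one, and its absolute value has integral $O(2^{-2k})$ outside $[0,1]$. Also $|g(t_{ni})-g(t)|\le C(|s-t|^\gamma+n^{-\gamma})$ for $s\in A_{ni}$. Integrating this against $|E_k(t,s)|$ gives (ii).

For (iii), the function $E_0(x,x)=\sum_j\phi(x-j)^2$ is continuous and periodic. It has no zero, since at a zero $E_0(x,\cdot)$ would vanish identically. So it is bounded away from zero, and the derivative bound gives (iii). □

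The next lemma transfers Kopparty's construction [13, Sect. 1] from $\mathbb F_\ell^3$ to the integers.

**Lemma 3.5** *Let $r\in\{1,2\}$. There are a set $D$ with $\omega(G_D)=r$, an even integrable function $f\ge1/2$ on $[-\pi,\pi]$ with mean value one, and integers $N_j$ with $N_{j+1}\ge3N_j$ and $\log N_j\ge2^{10j}$, such that the $l$th Fourier coefficient of $f$ vanishes for $l\in\mathbb N\setminus D$, and*
$$f(\lambda)\ge N_j^{(r-1)/(r+1)}(\log N_j)^{-1/2}\qquad\text{for }|\lambda|\le1/N_j.\tag{10}$$

*Proof* For $r=1$ take $D=\emptyset$ and $f=1$. Let $r=2$.

Fix a smooth, even, 1-periodic function $\Theta\ge0$ that vanishes outside $(1/3,2/3)+\mathbb Z$ and equals one on $[2/5,3/5]$. For a large prime $\ell$, put $\tau(x)=\Theta(x/\ell)$ on $\mathbb F_\ell$. Its discrete Fourier transform is $\hat\tau(a)=\ell\sum_{l\equiv a}\hat\Theta(l)$, so $\sum_a|\hat\tau(a)|\le C\ell$.

Define $F$ on $\mathbb F_\ell^3$ by $F(xy,xy^2,xy^3)=\tau(x)$ for $x,y\ne0$, and $F=0$ elsewhere. The function $F$ is well defined and even, and $\sum F\ge c\ell^2$.

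No three points of its support, distinct or not, sum to zero. Indeed, up to three vectors $(y,y^2,y^3)$ with distinct nonzero $y$ are linearly independent. So the three points would share the same $y$, and $x_1+x_2+x_3=0$ in $\mathbb F_\ell$. This is impossible for $x_i\in(\ell/3,2\ell/3)$.

For $\xi\ne0$, the polynomial $\xi_1y+\xi_2y^2+\xi_3y^3$ takes each value at most three times. Therefore
$$|\hat F(\xi)|=\Big|\sum_{y\ne0}\hat\tau(\xi_1y+\xi_2y^2+\xi_3y^3)\Big|\le C_0\ell.$$
Since also $\hat F(0)>0$, the function $\rho_0(v)=I(v=0)+F(v)/(C_0\ell)$ is positive definite. So is the product
$$\rho(v)=\rho_0(v\bmod\ell)\prod_{i=1}^3(1-|v_i|/\ell)^+,\qquad v\in\mathbb Z^3.$$
The triangular weights sum to one over each residue class, so $\sum\rho=\sum\rho_0\ge c\ell$.

Put $\iota(v)=v_1+3\ell v_2+9\ell^2v_3$ and $f_\ell(\lambda)=\sum_v\rho(v)\cos(\iota(v)\lambda)$. Then $f_\ell\ge0$, because it is a value of the Fourier transform of $\rho$. On the cube $|v_i|<3\ell$, the map $\iota$ vanishes only at the origin. Hence $f_\ell$ has constant term one, and its set $D_\ell$ of positive frequencies contains no solution of $l_1+l_2=l_3$. Its coefficients are nonnegative and its degree is at most $13\ell^3$. Thus $f_\ell(\lambda)\ge c\ell$ for $|\lambda|\le1/(13\ell^3)$.

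Choose primes $\ell_j$ successively, and set $Q_1=1$, $N_j=13\ell_j^3Q_j$ and $Q_{j+1}=3N_j$. Define
$$D=\bigcup_{j\ge1}Q_jD_{\ell_j},\qquad f(\lambda)=\frac12+\sum_{j\ge1}2^{-j-1}f_{\ell_j}(Q_j\lambda).$$
For $|\lambda|\le1/N_j$ we have $f(\lambda)\ge c2^{-j}(N_j/Q_j)^{1/3}$. Taking $\ell_j$ large in terms of $j$ and $Q_j$ gives (10) and $\log N_j\ge2^{10j}$.

Suppose that $l_1+l_2=l_3$ in $D$, and let $j$ be the lowest level involved. Terms of level $j$ lie in $(0,N_j]$, and terms of higher level are positive multiples of $3N_j$. This rules out having exactly one or exactly two terms of level $j$. Three terms of level $j$ were ruled out above. Hence $G_D$ has no triangle. □

The last lemma turns two-point bounds into a single unfavourable function. Fix $t\in(0,1)$, a real Schwartz function $\psi$ with $\psi(0)=1$, and numbers $b_j\in(0,1]$. Put
$$\delta_j=2^{-j}b_j,\qquad h_j(x)=\delta_j\psi\Big(\frac{x-t}{b_j}\Big),\qquad g_\theta=\sum_{j\ge1}\theta_jh_j,\quad\theta\in\{-1,1\}^{\mathbb N}.\tag{11}$$
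By scaling, $\|h_j\|_{H^{3/2}}+\|h_j'\|_\infty\le C2^{-j}$. So every $g_\theta$ is Lipschitz and belongs to $H^{3/2}$.

**Lemma 3.6** *Let $P_{n,\theta}$ be laws on $\mathbb R^n$, measurable in $\theta$, and let $\mathcal N_j$ be disjoint finite subsets of $\mathbb N$. Suppose that for all large $j$, whenever $\theta$ and $\theta'$ differ exactly in coordinate $j$,*
$$\sum_{n\in\mathcal N_j}\int\min\{dP_{n,\theta},dP_{n,\theta'}\}\ge2.\tag{12}$$
*Then for any estimators $\hat g_n$ there is $\theta$ such that $\sum_j\sum_{n\in\mathcal N_j}P_{n,\theta}(|\hat g_n-g_\theta(t)|\ge\delta_j)=\infty$.*

*Proof* Denote the inner sum by $S_j(\theta)$. Since $|g_\theta(t)-g_{\theta'}(t)|=2\delta_j$, (12) gives $S_j(\theta)+S_j(\theta')\ge2$. If the signs are independent and uniform, the event $\{S_j\ge1\}$ therefore has probability at least $1/2$ for all large $j$. By Fatou's lemma, infinitely many of these events occur with probability at least $1/2$. □

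## 4 Proofs of main results

*Proof of Theorem 2.1* **(a) implies (b).** Let $\omega(G)\le r$, and let $N=N(n)\ge1$ satisfy $2^k/n=O(1/N)$. Split both the weights and the errors into positive and negative parts. By Lemmas 3.1 and 3.4(i), $g_n(t)-Eg_n(t)$ is a linear combination, with bounded coefficients, of four sums of the form
$$T_n=\frac1N\sum_{i=1}^na_i(\xi_i-E\xi_i),\qquad0\le a_i\le1,\quad\sum_ia_i\le N.$$
Here $\{\xi_i\}$ is $\{\varepsilon_{ni}^+\}$ or $\{\varepsilon_{ni}^-\}$. It is $G$-END, and $P(\xi_i>y)\le C'\min\{1,y^{-p}\}$ for some $C'\ge1$.

Put $K=N^{1/(pr)}$, $W_i=N^{-1}a_i(\xi_i-K)^+$ and $\mu=\sum_iEW_i$. Then
$$T_n=T_n'+\sum_iW_i-\mu,\qquad T_n'=\frac1N\int_0^K\sum_ia_i\{I(\xi_i>y)-P(\xi_i>y)\}\,dy,\tag{13}$$
and
$$\mu\le CK^{1-p}\le CN^{-\kappa}.\tag{14}$$

For $y\le K$ we may apply Lemma 3.2 with $u=C'\min\{1,y^{-p}\}\ge N^{-1/r}$. Minkowski's inequality then gives, for each fixed $q\ge2$,
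$$\|T_n'\|_q\le CN^{-1/(r+1)}\int_0^K\min\{1,y^{-p/(r+1)}\}\,dy\le CN^{-\kappa}\log(2N).\tag{15}$$
For $p<r+1$, the last step uses $N^{-1/(r+1)}K^{1-p/(r+1)}=N^{-(p-1)/(pr)}$.

By Lemma 3.3, $E(\sum_iW_i)^p\le C(N^{1-p}+\mu^p)$. Taking $N=n/2^k\to\infty$, we obtain $\|T_n\|_p\to0$. Lemma 3.4(ii) now gives (b).

**(a) implies (c).** This is the case $\beta=0$, $p=1+1/\alpha$ of Theorem 2.2, which is proved below from (13)–(15).

For the converse statements, let $G=G_D$ have infinite clique number, and take $g=0$. Note that translates of cliques are cliques.

**Failure of (b).** Choose $m_n\to\infty$ with $m_n\le\sqrt n$ such that, for large $n$, the interval $[n/3,2n/3]$ contains a clique $B$ of size $m_n$. Choose $k$ with $c_0/2<2^km_n/n\le c_0$. Then $2^k\to\infty$ and $2^k/n\to0$.

Define the partition as follows. The indices below $\min B$ share $[0,t)$ equally. From $\min B$ to $\max B$, an index receives length $1/(2n)$ if it lies in $B$, and length $n^{-2}$ otherwise. The remaining indices share the rest of $[0,1]$ equally. Take the midpoints as design points. Then (H₃) holds, and the cells indexed by $B$ lie in $[t,t+m_n/n]$.

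Let the errors indexed by $B$ all equal one random sign, and let the others be independent random signs. A stable set meets $B$ at most once, so the errors are independent on stable sets. Conditioning on the common sign and using Lemma 3.4(iii), we get
$$E|g_n(t)|\ge\sum_{i\in B}w_{ni}\ge\frac{c_02^km_n}{2n}\ge\frac{c_0^2}4.$$

**Failure of (c).** Take the equispaced design and $2^k\asymp n^{1-\alpha}$, and put $p_0=1+1/\alpha>2$. By Lemma 3.4(iii) there is $c_1>0$ such that, for large $n$, $w_{ni}\ge c_1n^{-\alpha}$ on an interval $J_n$ of at least $c_1n^\alpha$ indices.

Choose cliques $B_j$ of sizes $m_j$ with $m_j^{p_0-2}\ge2^j$. Then choose large $n_j$, with $n_{j+1}\ge2n_j$, such that $\operatorname{diam}B_j\le c_1n_j^\alpha/2$ and the numbers $x_j=n_j^\alpha/m_j\ge1$ are strictly increasing. Let $\varepsilon$ be symmetric, with
$$P(|\varepsilon|=x_j)=\pi_j:=2^{-j}x_j^{-p_0}$$
and the remaining mass at zero. Then $E|\varepsilon|^{p_0}=1$.

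Let $n_j\le n<2n_j$. At least $c_1n_j^\alpha/2$ translates of $B_j$ lie in $J_n$, and each meets fewer than $m_j^2$ others. So we can select $l\ge c_1n_j^\alpha/(2m_j^2)$ disjoint translates. Give each selected translate one copy of $\varepsilon$, shared by its indices. Give every other index its own copy, and take all copies independent. In all other rows use i.i.d. copies. The errors are again independent on stable sets.

Now $g_n(t)$ is a sum of independent symmetric terms. The term of a selected translate exceeds $c_1/2$ in absolute value with probability at least $\pi_j$. Moreover,
$$l\pi_j\ge\frac{c_1}2\,2^{-j}m_j^{p_0-2}n_j^{\alpha-\alpha p_0}\ge\frac{c_1}{2n_j}.$$
Lévy's inequality for the largest term gives
$$P(|g_n(t)|>c_1/2)\ge\tfrac12\{1-(1-\pi_j)^l\}\ge c/n_j.$$
Each block $n_j\le n<2n_j$ thus contributes at least $c$ to the series, which diverges. □

*Proof of Theorem 2.2* The bias bound is Lemma 3.4(ii). For the random part, use (13)–(15) with $N=n^\alpha$, and let $x=\epsilon n^{-\beta}$.

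Since $\beta<\alpha\kappa$, (15) with $q$ large gives $\sum_nP(|T_n'|>x)<\infty$. By (14), $\mu/x=O(n^{\beta-\alpha\kappa})$. Hence $\mu<x$ eventually, and the last term in (8) is summable for $s$ large.

It remains to sum the first term in (8). The event $W_i>x/C$ forces $\xi_i>cn^{\alpha-\beta}$. By Markov's inequality and stochastic domination,
$$\sum_n\sum_iP(W_i>x/C)\le C\sum_nn^\beta E|\varepsilon|I(|\varepsilon|>cn^{\alpha-\beta})\le CE|\varepsilon|^{1+(1+\beta)/(\alpha-\beta)}.$$
The last exponent equals $(1+\alpha)/(\alpha-\beta)\le p$. Therefore $\sum_nP(|T_n|>3x)<\infty$. □

*Proof of Corollary 2.1* Take $\alpha=1-\beta^*=1/(1+\kappa)$, so that $\alpha\kappa=\beta^*$. Since $\kappa\le1/(r+1)$,
$$\frac{1+\alpha}{\alpha-\beta}\le\frac{2+\kappa}{1-\kappa}\le2+\frac3r\le p.$$
Apply Theorem 2.2 with any $\gamma\in(\beta/\beta^*,1)$. □

*Proof of Theorem 2.3* Take $D$, $f$ and $N_j$ from Lemma 3.5. Let $\{\varepsilon_i\}$ be the centred stationary Gaussian sequence with
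$$E\varepsilon_i\varepsilon_{i+l}=\frac1{2\pi}\int_{-\pi}^\pi f(\lambda)\cos(l\lambda)\,d\lambda.$$
Its terms are $N(0,1)$. On any stable set they are uncorrelated, hence independent. The covariance matrix $\Sigma_n$ of the first $n$ terms is invertible because $f\ge1/2$.

In (11), choose $\psi$ with Fourier transform supported in $[-1,1]$, and set
$$n_j=\lceil N_j^{(r+2)/(r+1)}\rceil,\qquad b_j=4^jN_j/n_j\le1,\qquad\mathcal N_j=\{n:n_j\le n<2n_j\}.$$
Then $\delta_j\asymp2^jn_j^{-1/(r+2)}$.

Let $n\in\mathcal N_j$, and put $\mathbf h=(h_j(l/n))_{1\le l\le n}$ and $H(\lambda)=\sum_{l\in\mathbb Z}h_j(l/n)e^{-\mathrm il\lambda}$. By Poisson summation, $H(\lambda)=0$ for $1/(nb_j)<|\lambda|\le\pi$, and $1/(nb_j)\le1/N_j$. Also
$$\frac1{2\pi}\int_{-\pi}^\pi|H|^2=\sum_{l\in\mathbb Z}h_j(l/n)^2\le C\delta_j^2nb_j\le C16^jN_j^{(r-1)/(r+1)}.$$
For every $\mathbf a\in\mathbb R^n$, Parseval's identity and the Cauchy–Schwarz inequality give
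$$(\mathbf a^{\top}\mathbf h)^2\le(\mathbf a^{\top}\Sigma_n\mathbf a)\,\frac1{2\pi}\int_{-\pi}^\pi\frac{|H|^2}{f}.$$
Taking $\mathbf a=\Sigma_n^{-1}\mathbf h$ and using (10) and $\log N_j\ge2^{10j}$, we obtain
$$\mathbf h^{\top}\Sigma_n^{-1}\mathbf h\le C16^j(\log N_j)^{1/2}=o(\log n_j).$$

Let $P_{n,\theta}$ be the law of the data when $g=g_\theta$. Changing $\theta_j$ shifts the mean by $\pm2\mathbf h$. Hence, with $\Phi$ the standard normal distribution function,
$$\int\min\{dP_{n,\theta},dP_{n,\theta'}\}=2\Phi\Big(-\sqrt{\mathbf h^{\top}\Sigma_n^{-1}\mathbf h}\Big)\ge n_j^{-1/2}$$
for all large $j$, uniformly in $\theta$ and $n\in\mathcal N_j$. Thus (12) holds. Since $\delta_jn_j^{1/(r+2)}\to\infty$, Lemma 3.6 gives the theorem. □

*Proof of Theorem 2.4* We use Theorem 1.1 of Bradač [14]: for each $s\ge3$ there is $c_s>0$ such that the Ramsey numbers satisfy
$$R(s,m)\ge c_s\,\frac{m^{s-1}}{(\log m)^{2s-4}},\qquad m\ge2.$$
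The cases $s=3$ and $s=4$ are due to Erdős [20] and to Mattheus and Verstraete [21].

Let $m_j$ increase rapidly, with $(\log m_j)/j\to\infty$. There are graphs $G_j$ on $N_j=m_j^{r+o(1)}$ vertices with $\omega(G_j)\le r$ and no stable set of size $m_j$. In (11), take $\psi$ supported in $[-1,1]$ with $0\le\psi\le1$, and set
$$b_j=m_j^{-(p-1)/p},\qquad n_j=\lfloor N_j/(8b_j)\rfloor,\qquad\mathcal N_j=\{n:n_j\le n\le n_j+N_j/8\}.$$

Let $J_j$ consist of the $N_j$ integers nearest to $n_jt$. Since $N_j=o(n_j)$, we may choose the $m_j$ so that the $J_j$ are disjoint subsets of $\mathbb N$, the sets $\mathcal N_j\subset[n_j,2n_j]$ are disjoint, and $\sum_j1/m_j\le1$. Form $G$ by placing $G_j$ on $J_j$ and leaving all other vertices isolated. Then $\omega(G)\le r$. If $n\in\mathcal N_j$ and $h_j(i/n)\ne0$, then $|i-n_jt|\le3N_j/8$, so $i\in J_j$.

For $n\in\mathcal N_j$, write $m=m_j$. Take independent Bernoulli variables $\zeta,\eta_1,\dots,\eta_n$ with $P(\zeta=0)=1/m$ and $P(\eta_i=1)=1/(m-1)$. When $g=g_\theta$, use the errors
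$$\varepsilon_{ni}=\theta_jh_j(i/n)(m\zeta\eta_i-1).$$
In all other rows let the errors be zero. Since $P(\zeta\eta_i=1)=1/m$, the errors have mean zero.

For a set $J$ of $l$ indices with $1\le l<m$, the inequality $(1-1/m)^{m-1}\ge1/e$ gives
$$P(\zeta\eta_i=1,\ i\in J)=m^{-l}(1-1/m)^{1-l}\le e\,m^{-l},$$
$$P(\zeta\eta_i=0,\ i\in J)\le1\le e(1-1/m)^l.$$
So any fewer than $m$ of the variables $\zeta\eta_i$ are END with constant $e$. The errors are monotone functions of these variables, all in the same direction, and they vanish outside $J_j$. Hence the array is $G$-END with $M=e$.

Let $F_j$ be disjoint events with $P(F_j)=1/m_j$, and put $\varepsilon=1+\sum_jm_j\delta_jI(F_j)$. This variable stochastically dominates the array for every $\theta$, and
$$E\varepsilon^p\le C\Big(1+\sum_jm_j^{p-1}\delta_j^p\Big)=C\Big(1+\sum_j2^{-jp}\Big)<\infty.$$

On the event $\zeta=0$, the errors cancel the term $\theta_jh_j$, so the data do not depend on $\theta_j$. Each integral in (12) is therefore at least $1/m_j$. Their sum is at least $N_j/(8m_j)$, which tends to infinity because $r\ge2$.

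Finally, $n_j=m_j^{r+(p-1)/p+o(1)}$ and $\delta_j=m_j^{-(p-1)/p+o(1)}$. Hence
$$\delta_j=n_j^{-(p-1)/(pr+p-1)+o(1)},$$
and the theorem follows from Lemma 3.6. □
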